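\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{exmp}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\title{High-Accuracy Sampling of Strongly Convex Minimisers\\ with a Gaussian Linear Term from Noisy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimiser $x^*(\theta)\in\R^n$ of a $\mu$-strongly convex function with an uncertain parameter $\theta$, when only noisy gradients are available. Computing $x^*(\theta)$ to accuracy $\delta$ takes order $\delta^{-2}$ gradient evaluations. We show that drawing from its distribution can take only polylogarithmically many in $1/\delta$. Suppose that the uncertainty includes a linear term with law $N(0,\tau^2I)$, that the sampled gradients are $\kappa\mu$-Lipschitz with sub-Gaussian noise of squared size $V$ at the nominal optimum, and that a sample may be reused at several points. Then $\tilde O(n\kappa^2+V/\tau^2)$ evaluations give a draw within Wasserstein distance $\delta$ of $x^*(\theta)$. The rest of the uncertainty may have any dimension and needs no smoothness, and convex constraints are allowed. For $\kappa\ge4$ and $\delta$ below a constant multiple of $\tau/\mu$, the bound is optimal up to logarithms. Without reuse of samples, or without light tails, a power of $1/\delta$ is unavoidable. For other laws of the linear term with a finite fourth moment, and uniformly sub-Gaussian noise, we bound the cost above and below in terms of the largest Gaussian component that the law approximately contains.
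\end{abstract}

\section{Introduction}
We are interested in the random vector
\begin{equation}\label{eq:problem}
x^*(\theta)=\arg\min_{x\in\cK}\big\{f(x,\vartheta)-\langle z,x\rangle\big\},\qquad f(x,\vartheta)=\int F(x,\vartheta,v)\,\nu(\vartheta,dv),
\end{equation}
where $\cK\subset\R^n$ is closed and convex and $f(\cdot,\vartheta)$ is strongly convex. The uncertain parameter $\theta=(\vartheta,z)$ has law $\pi$. Its part $z\in\R^n$ is the uncertainty in the linear coefficients, such as prices, loads or returns, and $\vartheta$ collects everything else. We can observe $f$ only through the noisy gradients $\nabla F$. The following variant of an example in \cite{MP} illustrates the roles of the three random variables.

\begin{exmp}\label{ex:portfolio}
A long-only investor chooses a portfolio $x$ in the simplex $\cK$. A market model with uncertain parameters $\vartheta$ supplies a bounded forecast $r(\vartheta)$ of the mean returns, and simulates bounded, centred fluctuations $v$ about it. With a turnover penalty relative to the current holdings $w$, we have
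\[
F(x,\vartheta,v)=-\langle r(\vartheta),x\rangle+\tfrac12\langle v,x\rangle^2+\tfrac\mu2\|x-w\|^2 .
\]
The forecast has a Gaussian error $z$. The investor would like scenarios for the optimal portfolio, that is, draws from the law of $x^*(\theta)$.
\end{exmp}

McMeel and Parpas \cite{MP} pose the problem of learning the distribution of such a minimiser, in the unconstrained case. They compute a chaos expansion of the map $\theta\mapsto x^*(\theta)$ by gradient descent. With noisy gradients their iterates converge linearly only down to a noise floor. Reaching accuracy $\delta$ then costs order $\delta^{-2-q/p}$ evaluations, where $p$ measures the smoothness of the map and $q$ depends on the basis. The alternative is to draw $\theta$ and run stochastic gradient descent, at a cost of order $\delta^{-2}$ per draw. Any method that has to locate $x^*(\theta)$ for a specified $\theta$ must pay this much in the worst case \cite{NY,ABRW}.

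To draw from the distribution, however, it is enough to solve the problem for \emph{some} $z$ with the correct law, and we need not know which. A gradient error is itself a linear perturbation, so it can be made to serve as part of $z$. The difficulty is that the error is not Gaussian, has an unknown law, and changes with $x$.

To see how this can be overcome, take $n=1$ and $\cK=\R$. Suppose that we can build from the samples an increasing random function $T$ such that $T(x)\sim N(f'(x),\tau^2)$ for each fixed $x$. Its root $X$ satisfies
\[
\Prob(X\le x)=\Prob(T(x)\ge0)=\Prob(z\le f'(x))=\Prob(x^*\le x),\qquad z\sim N(0,\tau^2),
\]
however the values of $T$ at different points are correlated. We show that such a $T$ can be built, up to an exponentially small error, from a small number of samples. We also show that the argument survives in $\R^n$ if each coordinate of the gradient is estimated from its own independent samples.

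\subsection{Our Contributions}
Let $f$ be $\mu$-strongly convex, let every sampled gradient be $L$-Lipschitz, and put $\kappa=L/\mu$. Let the noise be sub-Gaussian with squared size $V$ at the optimum for $z=0$, and allow a sample $v$ to be used at several points. Section~\ref{sec:prelim} gives the precise assumptions.
\begin{itemize}
\item \emph{Sampling without a noise floor.} If $z\sim N(0,\tau^2I)$, then $\tilde O(n\kappa^2+V/\tau^2)$ evaluations produce a draw within Wasserstein distance $\delta$ of $x^*(\theta)$ (Theorem~\ref{thm:main}). The accuracy enters only through a factor of order $\log^6(1/\delta)$. We need no Hessians and no smoothness in $\vartheta$.
\item \emph{Matching lower bounds.} For $\kappa\ge4$ and $\delta\le c\tau/\mu$, every sampler needs order $n\kappa^2+V/\tau^2$ evaluations in the worst case. Every method that approximates the map $x^*(\cdot)$ in $L^2_\pi$ needs a further factor of order $(\tau/\mu\delta)^2$ (Theorem~\ref{thm:lower}). Polylogarithmic cost becomes impossible if samples cannot be reused, if the noise only has a finite variance, or if the Gaussian enters as a translation (Proposition~\ref{prop:needed}).
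\item \emph{General laws of the linear term.} We introduce a quantity $\tau_\varepsilon$, the scale of the largest Gaussian component of $z$ up to an error $\varepsilon$. If $z$ has a finite fourth moment and the noise bound holds on all of $\cK$, then $\tilde O(n\kappa^2+V/\tau_{\mu\delta/3}^2)$ evaluations suffice. At least $V/(4n\tau_{2\mu\delta}^2)-1$ are necessary when the initial gradient may be polynomially large (Theorem~\ref{thm:general}). An approximate Gaussian component is therefore necessary for cheap sampling, as well as sufficient.
\end{itemize}

\subsection{Previous Work}
Chaos expansions for the limit of a stochastic approximation were developed by Cr\'epey, Fort, Gobet and Stazhynski \cite{CFGS}. Non-asymptotic results for strongly convex problems are due to McMeel and Parpas \cite{MP} and to Dong, Grigas and Gupta \cite{DGG}. These methods approximate the whole solution map. This gives more information than a draw and needs no Gaussian term, but with noisy gradients it is subject to the $\delta^{-2}$ lower bound. Multilevel nested simulation \cite{GH} estimates probabilities efficiently by signed combinations of estimates, and does not produce draws. Minimisers of randomly perturbed objectives also appear in Bayesian inversion \cite{BSHL}, in differential privacy \cite{CMS} and in differentiable optimisation \cite{BBT}. There the objective can be evaluated exactly.

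The closest result in spirit is that of Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR}. They show that a log-concave density $e^{-f}$ can be sampled at polylogarithmic cost from light-tailed stochastic gradients, and that a variance bound alone forces polynomial cost. Their theorem does not apply to the law of $x^*(\theta)$. Without constraints, the density of this law contains the factor $\det\nabla^2f$, which may be discontinuous, and it need not be log-concave. With constraints there is in general no density. We know of no earlier polylogarithmic bound for this law.

Several ingredients are borrowed. Products of independent samples as estimates of the terms of a power series are familiar from Bernoulli factories \cite{KO,NP}. Letting gradient noise replace part of an injected Gaussian is used to reduce the bias of Langevin methods \cite{VZT}. The use of independent coordinates is suggested by the Kac--Rice formula \cite{AW} and the multilinearity of the determinant, although our proof is a Lindeberg replacement argument. We control the reuse of samples by the description-length method of adaptive data analysis \cite{DFH}. The inner solver combines gradient differences \cite{JZ} with the confidence boosting of \cite{NY}. The converse in Theorem~\ref{thm:general} is a finite-sample relative of H\'ajek's convolution theorem \cite{Hajek}.

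\subsection{Outline}
We state the problem in Section~\ref{sec:prelim}, and the algorithm and its two building blocks in Section~\ref{sec:algo}. Section~\ref{sec:conv} proves the upper bound and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:general} treats general laws of $z$, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\pi$ for the norm of $L^2_\pi$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letters $c,C$ denote positive absolute constants that may change between lines. The Wasserstein distance $W_2(X,Y)$ is the infimum of $(\E\|X-Y\|^2)^{1/2}$ over all couplings of the laws of $X$ and $Y$.

\begin{definition}[Sampling Problem]
Let $\cK$ be closed and convex, with a known projection $\Pi$, and translate it so that $0\in\cK$. Let $\vartheta$ and $z$ be independent, with known laws. A method may request independent samples $v\sim\nu(\vartheta,\cdot)$. It observes them only by evaluating $\nabla F(x,\vartheta,v)$ at points $x\in\R^n$ of its choice. Its \emph{cost} is the largest number of evaluations in any run. It is \emph{$\delta$-accurate} if its output $\hat x$ satisfies $W_2(\hat x,x^*(\theta))\le\delta$, where the law of $\hat x$ is taken over the samples and the method's own randomness.
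\end{definition}

Write $\eta=\nabla F-\nabla f$ for the gradient noise. All functions are jointly measurable, and the constants below are known to the method.

\begin{assumption}\label{ass}
For every $\vartheta$, the following hold.
\begin{enumerate}
\item[(i)] The function $f(\cdot,\vartheta)$ is $\mu$-strongly convex on $\R^n$, with $\nabla f=\E_v\nabla F$ and $\|\nabla f(0,\vartheta)\|\le D$. The map $\nabla F(\cdot,\vartheta,v)$ is $L$-Lipschitz for every $v$.
\item[(ii)] At the nominal optimum $x=x^*(\vartheta,0)$, we have $\E_v\exp(\|\eta(x,\vartheta,v)\|^2/V)\le e$.
\item[(iii)] The linear term has law $z\sim N(0,\tau^2I)$, with $\tau>0$.
\end{enumerate}
\end{assumption}

The functions $F(\cdot,\vartheta,v)$ need not be convex. The noise may grow linearly away from the nominal optimum, as it does for least squares.

\subsection{Condition numbers}
The condition number of the objective is $\kappa=L/\mu$. In \cite{MP} a second condition number counts the basis functions needed to represent $x^*(\cdot)$. For sampling, the relevant second quantity is a property of the uncertainty.

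\begin{definition}\label{def:scale}
Let $\E\|z\|^2<\infty$. The \emph{Gaussian scale} $\tau_\varepsilon$ of $z$ is the supremum of those $s\ge0$ for which $W_2(z,z'+sZ)\le\varepsilon$ for some random vector $z'$ independent of $Z\sim N(0,I)$.
\end{definition}

We always have $\tau_\varepsilon\ge\varepsilon/\sqrt n$, with equality when $z$ is deterministic. If $z$ is a Gaussian, or a mixture of Gaussians, with covariances at least $\tau^2I$, then $\tau_\varepsilon\ge\tau$ for every $\varepsilon$.

\subsection{Standard results}
We use three facts from probability.
\begin{enumerate}
\item[(F1)] \cite[Theorem 2.1]{JN} Let $\bar\xi$ be the mean of $M$ independent copies of a centred random vector $\xi$ with $\E\exp(\|\xi\|^2/s^2)\le e$. Then $\Prob(\|\bar\xi\|>Cs\sqrt{t/M})\le e^{-t}$ for $t\ge1$.
\item[(F2)] \cite[Chapter 5]{Meckes} Let $Q$ be Haar distributed on $SO(n)$. If $\Psi$ is $1$-Lipschitz in the Frobenius norm, then $\Prob(\Psi(Q)>\E\Psi(Q)+t)\le e^{-(n-2)t^2/24}$. Also, each column $q$ of $Q$ satisfies $\Prob(|\langle q,u\rangle|>t)\le2e^{-nt^2/2}$ for every unit vector $u$.
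\item[(F3)] \cite{Strassen} If $\Prob(X\in A)\le\Prob(\operatorname{dist}(Y,A)\le r)+\beta$ for all closed $A\subset\R^n$, then $X$ and $Y$ can be coupled so that $\Prob(\|X-Y\|>r)\le\beta$.
\end{enumerate}

\section{Algorithm Formulation}\label{sec:algo}
The algorithm begins by drawing $\vartheta$. Since $W_2^2$ is convex under mixtures, it suffices to be accurate for each value of $\vartheta$, so we fix it and drop it from the notation. Replacing $F(x,v)$ by $\mu\tau^{-2}F(\tau x/\mu,v)$ and rescaling $\cK$, we may assume that
\[
\mu=\tau=1,\qquad L=\kappa .
\]
This replaces $V$, $D$ and $\delta$ by $V/\tau^2$, $D/\tau$ and $\mu\delta/\tau$. Let $G=\nabla f$ and
\[
\Gamma(w)=\arg\min_{x\in\cK}\{f(x)-\langle w,x\rangle\}.
\]
By strong convexity, $\Gamma$ is $1$-Lipschitz. As $\Gamma(G(0))=0$, the nominal optimum $x_0^*=\Gamma(0)$ has norm at most $D$. Our target is the law of $\Gamma(Z)$ for $Z\sim N(0,I)$. Note that $\eta(\cdot,v)$ is $2\kappa$-Lipschitz.

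\subsection{Two Building Blocks}
\subsubsection{Making the noise Gaussian}
Given independent observations of an unknown mean, we want to return that mean plus a standard normal variable. The output must depend on the observations in a Lipschitz way, which rules out accept--reject steps. We estimate the shifted normal distribution function almost without bias, and invert the estimate.

Fix an integer $m\ge1$, and put $R=\sqrt m$ and $a=1/(4R)$. Given $y=(y_0,\dots,y_m)$, let $c_p$ be $y_p-y_0$ clipped to $[-a,a]$, and set
\begin{equation}\label{eq:Phic}
\Phi_c(w)=\sum_{p=0}^m\frac{(-1)^p}{p!}\,c_1\cdots c_p\,\Phi^{(p)}(w).
\end{equation}
For $u\in[0,1]$, define $\cT(y,u)=y_0+w$, where $w$ minimises $|\Phi_c(w)-u|$ over $[-R,R]$.

\begin{lemma}\label{lem:gauss}
The function $\Phi_c$ is strictly increasing on $[-R,R]$, so $\cT$ is well defined. It has the following properties.
\begin{enumerate}
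\item[(a)] Adding $t$ to every entry of $y$ adds $t$ to $\cT(y,u)$.
\item[(b)] We have $|\cT(y,u)-\cT(y',u)|\le5\max_p|y_p-y'_p|$.
\item[(c)] Let $Y_0,\dots,Y_m$ be i.i.d.\ and centred, with $\E Y_0^2\le s^2$ and $\Prob(|Y_0|>a/2)\le\epsilon$. Let $U$ be independent of them and uniform on $[0,1]$. Then
\[
\sup_t|\Prob(\cT(Y,U)\le t)-\Phi(t)|\le2e^{-m/2}+(m+1)\epsilon+s\sqrt\epsilon .
\]
\end{enumerate}
\end{lemma}

We prove this in Appendix~\ref{app}. The main point is that, without clipping, the expectation of \eqref{eq:Phic} given $Y_0$ is a Taylor polynomial of $\Phi$.

\subsubsection{Solving relative to an anchor}
The noise in a difference of gradients is proportional to the distance between the two points. A fixed relative accuracy therefore has a cost that does not depend on the scale.

\begin{lemma}\label{lem:solve}
For $\beta\in(0,1/2)$ there is a procedure $\mathrm{Solve}(x,r)$ that uses new samples and $O(\kappa^2\log(1/\beta))$ evaluations, with the following property. For any $x,r\in\R^n$, with probability at least $1-\beta$,
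\[
\|\mathrm{Solve}(x,r)-y^*\|\le\tfrac18\|x-y^*\|,\qquad\text{where } y^*=\Gamma(G(x)-r).
\]
\end{lemma}

The procedure is projected stochastic gradient descent, repeated to boost the confidence. The details are also in Appendix~\ref{app}.

\subsection{The Sampler}
All tolerances are powers of one large integer. We set
\begin{equation}\label{eq:params}
\begin{gathered}
H=\lceil C_0(n+\kappa+V+D+1/\delta)\rceil,\qquad\Lambda=\log H,\qquad h=H^{-14},\\
m=\lceil30\Lambda\rceil,\qquad M=\lceil C_1(\kappa^2+V/n)\Lambda^4\rceil,\qquad K=\lceil17\log_2H\rceil .
\end{gathered}
\end{equation}
Here $C_1$ and then $C_0$ are sufficiently large absolute constants. Let $\cA=h\mathbb Z\cap[-H^5,H^5]$. We write $[\,\cdot\,]$ for rounding to the nearest point of $\cA$, applied to vectors coordinate by coordinate, and we call $\cA^n$ the \emph{grid}.

Let $q_1,\dots,q_n$ be the columns of a Haar matrix $Q\in SO(n)$. Direction $i$ receives its own uniform variable $U_i$ and its own $m+1$ batches of samples $v_{ip1},\dots,v_{ipM}$, $0\le p\le m$. We call these variables \emph{row $i$}. Define
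\begin{equation}\label{eq:T}
T_i(x)=\cT\big((Y_{ip}(x))_{p=0}^m,U_i\big),\qquad Y_{ip}(x)=\frac1M\sum_{l=1}^M\langle q_i,\nabla F(x,v_{ipl})\rangle .
\end{equation}
Algorithm~\ref{alg} treats $\sum_iT_i(x)q_i$ as the gradient of the perturbed objective. The rows are drawn once and kept for the whole run, and $z$ is never drawn.

\begin{algorithm}[ht]
\caption{Sampling the Uncertain Minimiser}\label{alg}
\begin{algorithmic}
\STATE Input: the gradient oracle, the projection $\Pi$, and the parameters \eqref{eq:params}.
\STATE Draw $Q$ and rows $1,\dots,n$ independently, and set $x^0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Compute $r^k=\sum_{i=1}^n[T_i(x^k)]\,q_i$ from \eqref{eq:T}.
\STATE Set $x^{k+1}=[\mathrm{Solve}(x^k,r^k)]$, using $\beta=h^3$.
\ENDFOR
\RETURN $\hat x=\Pi(P_Hx^K)$, where $P_H$ projects onto the ball of radius $H$ about $0$.
\end{algorithmic}
\end{algorithm}

\section{Convergence of the Sampler}\label{sec:conv}
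We state the main result in the original units.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $\delta>0$, Algorithm~\ref{alg} is $\delta$-accurate and has cost at most
\[
C\Big(n\kappa^2+\frac V{\tau^2}\Big)\log^6\Big(2+n+\kappa+\frac V{\tau^2}+\frac D\tau+\frac\tau{\mu\delta}\Big).
\]
\end{theorem}

For the proof we keep $\mu=\tau=1$. Let $\bar\eta_{ip}(x)$ be the mean of $\eta(x,\cdot)$ over batch $p$ of row $i$. By Lemma~\ref{lem:gauss}(a),
\begin{equation}\label{eq:W}
T_i(x)=\langle q_i,G(x)\rangle-W_i(x),\qquad W_i(x)=-\cT\big((\langle q_i,\bar\eta_{ip}(x)\rangle)_{p=0}^m,U_i\big).
\end{equation}
With $W=\sum_iW_iq_i$, the algorithm is thus an inexact iteration for the equation $x=\Gamma(W(x))$. We show that $W_i$ is nearly Gaussian at each relevant point, and that the iteration converges. We then replace the functions $W_i$ by Gaussian constants, one at a time.

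Let $Z_1,\dots,Z_n$ be standard normal variables independent of each other and of everything above. Put
\[
\xi=\sum_iZ_iq_i,\qquad X^*=\Gamma(\xi).
\]
Given $Q$, the vector $\xi$ has law $N(0,I)$. Hence $\xi$ is independent of $Q$, and $X^*$ has the target law.

\subsection{Analysis at a Single Point}
Given $Q$, call a grid point $x$ \emph{good} if
\[
\sup_t\big|\Prob(W_i(x)\le t\mid Q)-\Phi(t)\big|\le h\qquad\text{for all }i.
\]
Since $\Phi$ is continuous, the same bound then holds with $<$ in place of $\le$. Let $\mathcal S$ be the set of $y\in\R^n$ such that every grid point within distance $H^{-2}$ of $y$ is good. This set depends only on $Q$.

\begin{lemma}\label{lem:good}
We have $\Prob(X^*\in\mathcal S)\ge1-h$.
\end{lemma}

\begin{proof}
With probability at least $1-h/2$ we have $\|X^*-x_0^*\|\le\|\xi\|\le C\sqrt{n\Lambda}$. Condition on such a $\xi$. Apply (F1) to $\eta(x_0^*,v)$ and to $\eta(X^*,v)-\eta(x_0^*,v)$, and then apply (F2) to $q_i$. With probability at least $1-H^{-50}$ we obtain
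\[
|\langle q_i,\bar\eta_{i0}(X^*)\rangle|\le C\big(\sqrt V+\kappa\sqrt{n\Lambda}\big)\sqrt{\frac\Lambda M}\sqrt{\frac\Lambda n}\le\frac C{\sqrt{C_1\Lambda}}\le\frac a4 .
\]
By Markov's inequality, outside a set of $Q$ of probability $nH^{-16}\le h/2$,
\[
\Prob\big(|\langle q_i,\bar\eta_{i0}(X^*)\rangle|>a/4\mid Q,\xi\big)\le H^{-34}\qquad\text{for all }i .
\]
Fix such a $Q$, and let $\|x-X^*\|\le H^{-2}$. Moving from $X^*$ to $x$ changes each batch mean by at most $2\kappa H^{-2}\le a/4$. Also $\E_v\|\eta(x,v)\|^2\le(\sqrt V+2\kappa\|x-x_0^*\|)^2\le H^4$. Lemma~\ref{lem:gauss}(c) therefore applies to \eqref{eq:W} with $\epsilon=H^{-34}$ and $s=H^2$. It gives an error of at most $4H^{-15}\le h$. The minus sign in \eqref{eq:W} does not matter, by the symmetry of the normal law.
\end{proof}

\subsection{Linear Convergence Phase}
Each row may hold far fewer than $n$ samples, so we cannot expect $W$ to be a contraction on all of $\R^n$. We prove that it is one on the points that are visited.

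A \emph{run} will mean Algorithm~\ref{alg}, without its final projections, in which some of the functions $W_i$ in \eqref{eq:W} may have been replaced by constants. The constant for row $i$ is either $Z_i$ or a fixed number in $[-H,H]$. We write $\tilde W$ for the resulting version of $W$. All runs share $Q$, the rows and the randomness of $\mathrm{Solve}$. Runs with constant rows are used only in the analysis.

\begin{lemma}\label{lem:linear}
Fix a family of at most $1/h$ runs, and let $\rho=Hh$. With probability at least $1-h$, we have $\max_i|Z_i|\le H$ and the following.
\begin{enumerate}
\item[(a)] Any two iterates $x,y$, from the same run or from different runs, satisfy
\[
\|W(x)-W(y)\|\le\tfrac18\|x-y\|.
\]
\item[(b)] The last iterate of each run satisfies $\|x^K-\Gamma(\tilde W(x^K))\|\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
For grid points $x,y$, write $\Delta_{ip}=\bar\eta_{ip}(x)-\bar\eta_{ip}(y)$. We bound the lengths of these vectors and their directions separately.

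\emph{Lengths.} Fix $i$ and condition on everything except row $i$. A run depends on row $i$ only through the $K$ rounded numbers $[T_i(x^k)]\in\cA$. Letting these range over $\cA^K$, we obtain a set of at most $h^{-1}(K+1)|\cA|^K\le e^{C\Lambda^2}$ points. This set does not depend on row $i$, and it contains every iterate of every run. Apply (F1) with $s=2\kappa\|x-y\|$ and $t=C\Lambda^2$ to each pair of its points and each batch. After a union bound over $i$, with probability at least $1-h/4$, all pairs of iterates satisfy
\begin{equation}\label{eq:length}
\max_{i,p}\|\Delta_{ip}\|^2\le C\kappa^2\Lambda^2\|x-y\|^2/M .
\end{equation}

\emph{Directions.} Now condition on all the rows, and fix any two grid points. Write $\Delta_{ip}=\|\Delta_{ip}\|u_{ip}$, where the $u_{ip}$ are unit vectors that do not depend on $Q$. The function
\[
\Psi(Q)=\Big(\sum_i\max_p\langle q_i,u_{ip}\rangle^2\Big)^{1/2}
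\]
is a seminorm bounded by the Frobenius norm, so it is $1$-Lipschitz. Since $\E\langle q_i,u_{ip}\rangle^2=1/n$, we have $\E\Psi^2\le m+1$. The grid has at most $e^{Cn\Lambda}$ pairs of points. For $n\ge3$, (F2) with $t=C\sqrt\Lambda$ shows that, with probability at least $1-h/4$, we have $\Psi^2\le C\Lambda$ for all these pairs at once. For $n\le2$ this bound is trivial.

Combining this with \eqref{eq:length} and Lemma~\ref{lem:gauss}(b), all pairs of iterates satisfy
\[
\|W(x)-W(y)\|^2\le25\,\Psi^2\max_{i,p}\|\Delta_{ip}\|^2\le\frac{C\kappa^2\Lambda^3}M\|x-y\|^2\le\frac{\|x-y\|^2}{64}.
\]
This proves (a). The same bound holds for each $\tilde W$, since constant rows contribute nothing.

\emph{Convergence.} In each run, the input of a call to $\mathrm{Solve}$ is independent of the samples used by that call. So all calls succeed except with probability $Kh^2\le h/4$. Except with a further probability $h/4$, we have $|Z_i|\le H$ and $\|\bar\eta_{i0}(x_0^*)\|\le H$ for all $i$. In that case $|W_i(0)|\le H+2\kappa D+R\le H^2$, and hence $\|\tilde W(0)\|\le H^{5/2}$.

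Fix a run and put $e_k=\|x^k-\Gamma(\tilde W(x^k))\|$. We prove by induction that
\begin{equation}\label{eq:induct}
e_k\le2^{-k}H^3+6\sqrt n\,h,\qquad\|x^k\|\le3H^3 .
\end{equation}
For $k=0$ we have $e_0\le D+H^{5/2}\le H^3$. Suppose that \eqref{eq:induct} holds up to $k$. By (a), $\|G(x^k)-\tilde W(x^k)\|\le H^5$, so rounding changes each coordinate of this vector in the basis $(q_i)$ by at most $h/2$. The target $\Gamma(G(x^k)-r^k)$ of $\mathrm{Solve}$ is therefore within $\sqrt n\,h/2$ of $\Gamma(\tilde W(x^k))$. The output of $\mathrm{Solve}$ also has norm below $H^5$, and so
\[
\|x^{k+1}-\Gamma(\tilde W(x^k))\|\le\tfrac18e_k+2\sqrt n\,h,\qquad\|x^{k+1}-x^k\|\le\tfrac98e_k+2\sqrt n\,h .
\]
Using (a) and the fact that $\Gamma$ is $1$-Lipschitz,
\[
e_{k+1}\le\tfrac18e_k+2\sqrt n\,h+\tfrac18\|x^{k+1}-x^k\|\le\tfrac12e_k+3\sqrt n\,h .
\]
Summing the steps gives $\|x^{k+1}\|\le\frac94H^3+9K\sqrt n\,h\le3H^3$, which completes the induction. Finally, $2^{-K}H^3\le h$, so $e_K\le7\sqrt n\,h\le\rho$.
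\end{proof}

\subsection{Convergence in Law and Total Cost}
Let $X_i$ be the last iterate of the run in which rows $1,\dots,i$ are kept and each later row $l$ is replaced by $Z_l$. Then $X_n$ is the last iterate of Algorithm~\ref{alg}, while $X_0$ approximates $X^*$. For $A\subset\R^n$, write $A^r$ for the set of grid points at distance at most $r$ from $A$. Put $\lambda=H^{-4}$.

\begin{lemma}\label{lem:replace}
Let $A$ be a set of grid points determined by $Q$, such that every point of $A^{2\lambda}$ is good. Then, for $1\le i\le n$,
\[
\Prob(X_{i-1}\in A)\le\Prob(X_i\in A^{4\lambda})+3H^{-8}.
\]
\end{lemma}

\begin{proof}
Let $X(s)$ be the last iterate when row $i$ is replaced by the constant $s$ and the other rows are as in $X_i$. Thus $X_{i-1}=X(Z_i)$. The curve $X(\cdot)$ does not depend on row $i$, and we apply the one-dimensional argument of the introduction along it.

Let $s_j=j\lambda$ for $|j|\le H^5$. Let $\mathcal E$ be the event of Lemma~\ref{lem:linear} for the runs that define $X_{i-1}$, $X_i$ and all the $X(s_j)$. Put $S=W_i(X_i)$. On $\mathcal E$, we compare the two approximate equations in Lemma~\ref{lem:linear}(b), using part (a) for the rows other than $i$. This gives
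\[
\|X_i-X(s_j)\|\le|S-s_j|+\tfrac18\|X_i-X(s_j)\|+2\rho .
\]
The same holds with $(X_{i-1},Z_i)$ in place of $(X_i,S)$. Therefore
\begin{equation}\label{eq:curve}
\|X_i-X(s_j)\|\le\tfrac87\big(|S-s_j|+2\rho\big),\qquad\|X_{i-1}-X(s_j)\|\le\tfrac87\big(|Z_i-s_j|+2\rho\big).
\end{equation}
Applying part (a) to row $i$, we get $|W_i(X(s_j))-S|\le\frac17|S-s_j|+\rho$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:sign}
S\le s_j\ \Longrightarrow\ W_i(X(s_j))\le s_j+\rho,\qquad S\ge s_j\ \Longrightarrow\ W_i(X(s_j))\ge s_j-\rho .
\end{equation}

Let $\mathcal G$ be generated by everything except row $i$ and $Z_i$. Let $J$ be the set of $j$ with $-H^5\le j<H^5$ for which both $X(s_j)$ and $X(s_{j+1})$ lie in $A^{2\lambda}$. The points $X(s_j)$ and the set $J$ are $\mathcal G$-measurable. Put $\omega_j=\Phi(s_{j+1})-\Phi(s_j)$. If $\mathcal E$ holds and $X_{i-1}\in A$, then \eqref{eq:curve} shows that $Z_i\in[s_j,s_{j+1}]$ for some $j\in J$. As $Z_i$ is independent of $\mathcal G$,
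\begin{equation}\label{eq:before}
\Prob(X_{i-1}\in A)\le\E\sum_{j\in J}\omega_j+h .
\end{equation}

Next define the events
\[
E_j=\{W_i(X(s_{j+1}))<s_{j+1}-\rho\}\setminus\{W_i(X(s_j))\le s_j+\rho\}.
\]
For $j\in J$ both points are good, and row $i$ is independent of $\mathcal G$. So
\[
\Prob(E_j\mid\mathcal G)\ge\Phi(s_{j+1}-\rho)-\Phi(s_j+\rho)-2h\ge\omega_j-\rho-2h .
\]
By \eqref{eq:sign}, the event $E_j\cap\mathcal E$ implies $s_j<S<s_{j+1}$. These events are therefore disjoint. For $j\in J$ they also imply $X_i\in A^{4\lambda}$, by \eqref{eq:curve}. It follows that
\[
\Prob(X_i\in A^{4\lambda})\ge\sum_j\big(\Prob(\{j\in J\}\cap E_j)-h\big)\ge\E\sum_{j\in J}\omega_j-2H^5(\rho+3h).
\]
Since $\rho=H^{-13}$, the lemma follows from this and \eqref{eq:before}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A\subset\R^n$ be closed, and put $A_i=(A\cap\mathcal S)^{\rho+4i\lambda}$ for $0\le i\le n$. As $\rho+4n\lambda<H^{-2}$, every point of every $A_i$ is good. Also $A_{i-1}^{4\lambda}\subset A_i$. By Lemma~\ref{lem:linear}(b), we have $\|X_0-X^*\|\le\rho$ with probability at least $1-h$. Lemma~\ref{lem:good} and $n$ applications of Lemma~\ref{lem:replace} now give
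\[
\Prob(X^*\in A)\le\Prob(X_0\in A_0)+2h\le\Prob(X_n\in A_n)+2h+3nH^{-8}.
\]
The right-hand side is at most $\Prob(\operatorname{dist}(X_n,A)\le H^{-2})+H^{-5}$. By (F3) there is a coupling with $\Prob(\|X_n-X^*\|>H^{-2})\le H^{-5}$.

The map $\Pi\circ P_H$ is $1$-Lipschitz and takes values in the ball of radius $H$. Since $X^*\in\cK$ and $\|X^*\|\le D+\|\xi\|$, it moves $X^*$ by at most $(\|\xi\|-H/2)_+$. The $L^2$ norm of this quantity is at most $H^{-2}$, because $n\le H$. Hence
\[
W_2(\hat x,X^*)\le H^{-2}+2H\cdot H^{-5/2}+H^{-2}\le1/H\le\delta .
\]
Each of the $K$ iterations makes $n(m+1)M+O(\kappa^2\Lambda)$ evaluations. The total is $O((n\kappa^2+V)\Lambda^6)$, and undoing the scaling gives the stated bound.
\end{proof}

Independent runs give independent draws, so classical confidence bounds apply to them. We record the consequence for threshold probabilities, such as the short-sale probabilities considered in \cite{MP}.

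\begin{corollary}\label{cor:cdf}
Let Assumption~\ref{ass} hold with $\cK=\R^n$. Let $u$ be a unit vector and $\varepsilon,\alpha\in(0,1)$. Run Algorithm~\ref{alg} independently $\lceil2\varepsilon^{-2}\log(2/\alpha)\rceil$ times with $\delta=(\tau/L)(\varepsilon/6)^{3/2}$. With probability at least $1-\alpha$, the empirical distribution function of $\langle u,\hat x\rangle$ is uniformly within $\varepsilon$ of the distribution function of $\langle u,x^*(\theta)\rangle$.
\end{corollary}

\begin{proof}
By co-coercivity of $\nabla f$, adding $tu$ to $z$, with $t>0$, increases $\langle u,x^*\rangle$ by at least $t/L$. So $\langle u,x^*\rangle$ has a density bounded by $L/\tau$. As in \cite{MP}, Chebyshev's inequality bounds the uniform distance between the distribution functions of $\langle u,\hat x\rangle$ and $\langle u,x^*\rangle$ by
\[
\inf_{t>0}\big(2Lt/\tau+\delta^2/t^2\big)=3(L\delta/\tau)^{2/3}=\varepsilon/2.
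\]
With $l$ draws, the uniform sampling error exceeds $\varepsilon/2$ with probability at most $2e^{-l\varepsilon^2/2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}.
\end{proof}

The total cost is $\tilde O((n\kappa^2+V/\tau^2)\varepsilon^{-2})$. The factor $\varepsilon^{-2}$ is the usual Monte Carlo factor, and the inner optimisation adds no further power of $\varepsilon$.

\section{Lower Bounds}\label{sec:lower}
In this section $\cK=\R^n$, the parameter $\vartheta$ is absent, and we use the original units. We rely on a two-point argument. Suppose that $|\psi|\le1$, that $\psi$ is $(1/\ell)$-Lipschitz, and that the values of $\E\psi(x^*)$ in two problems differ by at least $\gamma$. If a method is $\delta$-accurate on both, with $\delta\le\gamma\ell/4$, then the values of $\E\psi(\hat x)$ differ by at least $\gamma/2$. With Pinsker's inequality, the total variation distance and the Kullback--Leibler divergence between the two output laws satisfy
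\begin{equation}\label{eq:twopoint}
\mathrm{TV}\ge\gamma/4,\qquad\mathrm{KL}\ge\gamma^2/8 .
\end{equation}
A method of cost $N$ sees at most $N$ samples. If the two problems share $F$ and differ only in $\nu$, then $\mathrm{KL}$ is at most $N$ times the divergence for one sample, however the samples are reused.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge4$, $D\ge\tau$ and $\delta\le c\tau/\mu$, and consider all unconstrained problems that satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] A method that is $\delta$-accurate on all of them has cost at least $c(n\kappa^2+V/\tau^2)$.
\item[(b)] A method that returns a map $\hat x(\cdot)$ with $\E\|\hat x-x^*\|_\pi^2\le\delta^2$ on all of them has cost at least $c(n\kappa^2+V/\tau^2)(\tau/\mu\delta)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t\in(0,1]$ we use two pairs of problems. Write $z=\tau Z$.

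In the first pair, $F(x,v)=\frac\mu2\|x\|^2-vx_1$ and $v\sim N(b,V/4)$, with $b=0$ or $b=t\tau$. The minimiser is $(z+be_1)/\mu$, where $e_1$ is the first coordinate vector. The divergence per sample is $2t^2\tau^2/V$.

In the second pair, $F(x,v)=\frac v2\|x\|^2$ and $v\in\{-L,L\}$ has mean $b=\mu$ or $b=\mu(1+t/\sqrt n)$. The noise vanishes at the nominal optimum, and the minimiser is $z/b$. The two values of $\Prob(v=L)$ lie in $[1/2,3/4]$ and differ by $t/(2\kappa\sqrt n)$. So the divergence per sample is at most $4t^2/(3n\kappa^2)$. All four problems satisfy Assumption~\ref{ass}.

For (a), take $t=1$ and $\ell=\tau/\mu$. In the first pair, $\psi(x)=\sin(x_1/\ell)$ gives $\gamma=e^{-1/2}\sin1$. In the second, take $\psi(x)=\tanh(\|x\|/\ell-\sqrt n)$. Passing from the first problem of this pair to the second lowers $\|x^*\|/\ell=\|Z\|$ by $\|Z\|/(\sqrt n+1)$. This never increases $\psi$. It lowers $\psi$ by an absolute constant on the event $\sqrt n\le\|Z\|\le\sqrt n+1$. The probability of this event is positive for each $n$ and has a positive limit, by the central limit theorem. So $\gamma$ is bounded below by an absolute constant in both pairs, and \eqref{eq:twopoint} gives $N\ge cV/\tau^2$ and $N\ge cn\kappa^2$.

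For (b), take $t=8\mu\delta/\tau$. In each pair the two solution maps are at least $4\delta$ apart in $L^2_\pi$. The output is at distance less than $2\delta$ from the correct one with probability at least $3/4$. Hence $\mathrm{TV}\ge1/2$ and $\mathrm{KL}\ge1/2$, which gives the bound.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower}(a) determine the cost of sampling, in this range, up to logarithmic factors. We next show that three features of our setting cannot be dropped.

\begin{proposition}\label{prop:needed}
There is an absolute constant $c>0$ with the following property. Let $n=1$, $\kappa\ge3$, $D\ge\max(\tau,\sqrt V)$ and $\mu\delta\le c\min(\tau,\sqrt V)$. Keep Assumption~\ref{ass} except as stated below. A method that is $\delta$-accurate on all such problems has cost at least
\begin{enumerate}
\item[(a)] $cV/(\mu\delta)^2$, if it uses each sample in only one evaluation;
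\item[(b)] $cV/(\tau\mu\delta)$, if part (ii) of the assumption is weakened to $\E\eta^2\le V$;
\item[(c)] $c\sqrt V/(\mu\delta)$, if the objective is $f(x-z)$ in place of $f(x)-zx$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\nabla F(x,v)=2\mu(x+b\ell\sin(x/\ell))-v$, with $b=\pm1/2$, $\ell=10\delta$ and $v\sim N(0,V/4)$. Its derivative lies in $[\mu,3\mu]$. If $g$ is the density of $z/(2\mu)$, then $x^*$ has density
\[
g\big(x+b\ell\sin(x/\ell)\big)\big(1+b\cos(x/\ell)\big).
\]
By dominated convergence and the Riemann--Lebesgue lemma, $\E\cos(x^*/\ell)\to b/2$ as $\mu\ell/\tau\to0$. So \eqref{eq:twopoint} applies with $\gamma=2/5$. The mean of an evaluation differs between the two problems by at most $2\mu\ell$. As each evaluation uses a new sample, the chain rule gives $\mathrm{KL}\le8N\mu^2\ell^2/V$.

(b) Let $F=\frac\mu2x^2-vx$ and $b=8\mu\delta$. In one problem $v=0$. In the other, $v=V/b$ with probability $b^2/V$, and $v=0$ otherwise. The function $\psi(x)=\sin(\mu x/\tau)$ has means that differ by $e^{-1/2}\sin(b/\tau)\ge4\mu\delta/\tau$. So \eqref{eq:twopoint} gives $\mu\delta/\tau\le\mathrm{TV}\le Nb^2/V$.

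(c) Let $\nabla F(x,v)=\mu(x+\min(x,0))-v$, where $v=\pm\sqrt V/2$ has mean $b\sqrt V/2$, with $b\in[-1,1]$. Then $\E x^*=\sqrt V(3b+|b|)/(8\mu)$, while $\E\hat x$ is a polynomial in $b$ of degree at most $N$. The two differ by at most $\delta$. By Bernstein's theorem \cite{Bernstein}, a polynomial of degree $N$ cannot approximate $|b|$ on $[-1,1]$ with uniform error below $c/(N+1)$.
\end{proof}

Part (a) applies to methods built on the gradient estimator of \cite{MP}, which draws a new $v$ for each evaluation. Part (b) is the counterpart of the bounded-variance lower bound in \cite{CCDR}.

\section{General Laws of the Linear Term}\label{sec:general}
We now remove the Gaussian assumption, and show that the Gaussian scale of Definition~\ref{def:scale} takes the place of $\tau$.

\begin{theorem}\label{thm:general}
Let $z$ have any law with $\E\|z\|^4\le B^4$, where $B\ge\mu\delta$. Consider the problems that satisfy Assumption~\ref{ass}(i), and for which the bound in (ii) holds at every $x\in\cK$.
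\begin{enumerate}
\item[(a)] There is a method that is $\delta$-accurate on all of them and has cost at most
\[
C\Big(n\kappa^2+\frac V{\tau_{\mu\delta/3}^2}\Big)\log^6\Big(2+n+\kappa+\frac{\sqrt V+D+B}{\mu\delta}\Big).
\]
\item[(b)] If $\cK=\R^n$ and $D\ge B+(B^2+2V)/(\mu\delta)$, then every method that is $\delta$-accurate on all of them has cost at least $V/(4n\tau_{2\mu\delta}^2)-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random vector.

(a) Put $\varepsilon=\mu\delta/3$. Choose $s\ge\tau_\varepsilon/2$ and a coupling with $\|z-z'-sZ\|_{L^2}\le\varepsilon$, where $z'$ and $Z$ are independent. Then $\E\|z'\|^2+ns^2\le4B^2$, and so $\|z-sZ\|_{L^4}\le4B$. Let $z''$ equal $z'$ when $\|z'\|\le r=32B^3/\varepsilon^2$, and $0$ otherwise. By the Cauchy--Schwarz and Markov inequalities,
\[
\|z-z''-sZ\|_{L^2}\le\varepsilon+4B\,\Prob(\|z'\|>r)^{1/4}\le2\varepsilon .
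\]
The minimiser is $(1/\mu)$-Lipschitz in $z$, so replacing $z$ by $z''+sZ$ moves its law by at most $2\delta/3$. Now draw $z''$ together with $\vartheta$, and absorb $-\langle z'',x\rangle$ into $F$. The new problem satisfies Assumption~\ref{ass} with $\tau=s$ and with $D+r$ in place of $D$. Apply Theorem~\ref{thm:main} with accuracy $\delta/3$. The logarithm takes the stated form because $\varepsilon/(2\sqrt n)\le s\le2B$.

(b) Let $F=\frac\mu2\|x\|^2-\langle v,x\rangle$ and $v\sim N(b,\sigma^2I)$, with $\sigma^2=V/(4n)$. This problem is in the class when $\|b\|\le D$, and $\mu x^*=b+z$. Give $b$ the prior $N(0,\sigma^2I)$. After $N$ samples we can write $b=\hat b-sZ$, where $\hat b$ is the posterior mean and $s^2=\sigma^2/(N+1)$. Here $Z\sim N(0,I)$ is independent of the samples and of the method's randomness.

Let $y$ be the projection of $\mu\hat x$ onto the ball of radius $2D$. Then
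\[
y-b=(y-\hat b)+sZ
\]
has the form required in Definition~\ref{def:scale}. Conditionally on a value of $b$ with $\|b\|\le D$, accuracy gives
\[
W_2(y-b,z)\le\mu\delta+\big\|(\|z\|-D)_+\big\|_{L^2}\le\mu\delta+B^2/D .
\]
Conditionally on a value with $\|b\|>D$, the distance is at most $2D+\|b\|+B\le4\|b\|^2/D$. Since $\E\|b\|^4\le3V^2/16$, averaging over $b$ gives
\[
W_2(y-b,z)\le\mu\delta+(B^2+2V)/D\le2\mu\delta .
\]
Hence $s\le\tau_{2\mu\delta}$, which is the claim.
\end{proof}

The decomposition in part (a) depends only on the known law of $z$ and costs no gradient evaluations. For Gaussians and Gaussian mixtures with covariances at least $\tau^2I$, the decomposition with $s=\tau$ is explicit, and it gives the cost $\tilde O(n\kappa^2+V/\tau^2)$. In particular, Example~\ref{ex:portfolio} is covered for any non-degenerate Gaussian forecast error. For deterministic $z$, part (b) reduces to the classical bound of order $V/(\mu\delta)^2$.

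\section{Conclusion}\label{sec:conclusion}
With noisy gradients, computing an uncertain minimiser and sampling it have very different costs. Suppose that the linear term is Gaussian, the sampled gradients are Lipschitz with light-tailed noise, and samples can be reused. Then the noise only has to be reduced to the level of the uncertainty, and further accuracy in distribution costs a power of a logarithm. For small $\delta$ and $\kappa\ge4$, the resulting cost $\tilde O(n\kappa^2+V/\tau^2)$ cannot be improved except in its logarithmic factors.

Our results count gradient evaluations only. We have not optimised the constants or the sixth power of the logarithm, and we have not tested the method numerically. The lower bound $n\kappa^2$ uses non-convex samples, so a smaller power of $\kappa$ may be possible when every $F(\cdot,\vartheta,v)$ is convex. It also remains to determine the cost of sampling a single coordinate of $x^*(\theta)$ when the uncertainty has fewer dimensions than $x$.

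\appendix
\section{Proofs for Section~\ref{sec:algo}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\mathrm{He}_p$ be the Hermite polynomials, so that $\Phi^{(p+1)}=(-1)^p\mathrm{He}_p\,\varphi$. Their generating function is $e^{wt-t^2/2}$. Taking absolute values of its coefficients gives
\[
\sum_{p\ge0}|\mathrm{He}_p(w)|\frac{a^p}{p!}\le E(w):=e^{|w|a+a^2/2}.
\]
For $|w|\le R$ we have $E(w)\le e^{9/32}<4/3$. Term by term, \eqref{eq:Phic} gives, for all $w$,
\begin{equation}\label{eq:hermite}
|\Phi_c'-\varphi|\le(E-1)\varphi,\qquad\sum_{l=1}^m\Big|\frac{\partial\Phi_c}{\partial c_l}\Big|\le E\varphi,\qquad|\Phi_c-\Phi|\le aE\varphi .
\end{equation}
In particular, $\Phi_c'\ge\frac23\varphi>0$ on $[-R,R]$. Part (a) holds because $c$ depends only on the differences $y_p-y_0$.

For (b), move $c$ along a line segment in $[-a,a]^m$. The minimiser $w$ is unique, and so varies continuously. Wherever $|w|<R$ it solves $\Phi_c(w)=u$. There the implicit function theorem and \eqref{eq:hermite} give $|\dot w|\le2\|\dot c\|_\infty$. At all other times $w=\pm R$. Thus $w$ is $2$-Lipschitz in $c$ for the maximum norm. Since $c$ is $2$-Lipschitz in $y$, the map $y\mapsto y_0+w$ is $5$-Lipschitz.

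For (c), first consider the conditional distribution function of $w$ given $Y$. It is $0$ below $-R$, it is $\Phi_c$ clipped to $[0,1]$ on $[-R,R)$, and it is $1$ from $R$ onwards. The function $E\varphi$ decreases in $|w|$ for $|w|\ge R$, and $\Phi(-R)\le\varphi(R)$. So by \eqref{eq:hermite}, $\Phi_c$ is within $2\varphi(R)$ of $0$ on $(-\infty,-R]$, and within $2\varphi(R)$ of $1$ on $[R,\infty)$. As $\Phi_c$ increases in between,
\begin{equation}\label{eq:condcdf}
\sup_t\big|\Prob(\cT(Y,U)\le t\mid Y)-\Phi_c(t-Y_0)\big|\le2\varphi(R)\le e^{-m/2}.
\end{equation}

Suppose for the moment that the $Y_p$ are i.i.d.\ with values in $[-a/2,a/2]$ and with some mean $b$. No clipping occurs, so by independence
\[
\E[\Phi_c(t-Y_0)\mid Y_0]=\sum_{p=0}^m\frac{(Y_0-b)^p}{p!}\,\Phi^{(p)}(t-Y_0).
\]
This is the Taylor polynomial for $\Phi(t-b)$ about $t-Y_0$. Fourier inversion gives
\[
\sup|\varphi^{(m)}|\le\frac1{2\pi}\int|\omega|^me^{-\omega^2/2}\,d\omega\le m!,
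\]
so the remainder is at most $a^{m+1}\le e^{-m/2}$. With \eqref{eq:condcdf}, the distribution function of $\cT(Y,U)$ is within $2e^{-m/2}$ of $\Phi(\cdot-b)$.

In the general case we may assume $\epsilon\le1/2$, as the bound is otherwise trivial. Condition each $Y_p$ on $|Y_p|\le a/2$. This changes the joint law by at most $(m+1)\epsilon$ in total variation. Since $Y_0$ is centred, the Cauchy--Schwarz inequality shows that the conditional mean satisfies $|b|\le2s\sqrt\epsilon$. Hence $|\Phi(t-b)-\Phi(t)|\le s\sqrt\epsilon$, and adding the three errors proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Let $\gamma=10^{-4}\kappa^{-2}$ and $\Delta=\|x-y^*\|$. Starting from $y=x$, repeat the update
\[
y^+=\Pi\big(y-\gamma(\nabla F(y,v)-\nabla F(x,v)+r)\big),
\]
with a new sample $v$ each time. The target satisfies $y^*=\Pi(y^*-\gamma(G(y^*)-G(x)+r))$. As $\Pi$ is non-expansive, $\|y^+-y^*\|\le\|y-y^*-\gamma\zeta\|$, where
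\[
\zeta=\big(\nabla F(y,v)-\nabla F(y^*,v)\big)+\big(\eta(y^*,v)-\eta(x,v)\big).
\]
We have $\E_v\zeta=G(y)-G(y^*)$ and $\E_v\|\zeta\|^2\le2\kappa^2\|y-y^*\|^2+2\kappa^2\Delta^2$. Strong convexity then gives
\[
\E_v\|y^+-y^*\|^2\le(1-\gamma)\|y-y^*\|^2+2\gamma^2\kappa^2\Delta^2 .
\]
After $\lceil10/\gamma\rceil$ steps, the mean squared error is at most $(e^{-10}+2\cdot10^{-4})\Delta^2$. By Markov's inequality, the error is at most $\Delta/24$ with probability at least $3/4$.

Repeat the whole computation $\lceil8\log(1/\beta)\rceil$ times independently. By Hoeffding's inequality, with probability at least $1-\beta$, more than half of the results are within $\Delta/24$ of $y^*$. About each result, take the smallest ball that contains more than half of the results, and return the result whose ball is smallest. Its radius is at most $\Delta/12$, and the ball contains a result within $\Delta/24$ of $y^*$. The returned point is therefore within $\Delta/8$ of $y^*$.
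\end{proof}

\end{document}
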